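# Opinion dynamics over issue sequences with bounded confidence: Aperiodicity and computation without tuned thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the issue-based model of Tian and Wang, agents discuss each issue under the Friedkin-Johnsen model and take a bounded-confidence step before the next issue. Known results on averaging systems suggest that behavior more complicated than a limit cycle requires finely tuned thresholds. This paper shows that it does not. For any effectively open subset of an interval, we construct a network with exact rational weights and an open set of initial opinions and confidence bounds with the following property. Consensus is achieved when one suitably rescaled bound lies in the prescribed subset, and otherwise the trajectory is not asymptotically periodic. The bounds may be equal or may vary independently. It follows that the timeout mechanism in Chazelle's almost-sure periodicity theorem for influence systems cannot be removed. Moreover, for one fixed network with a common bound, the probability of consensus from uniformly random initial opinions is uncomputable, and no algorithm decides consensus for almost every initial opinion.

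## 1 Introduction

Opinion dynamics studies how repeated averaging leads a group to agreement or disagreement. In DeGroot (1974) the weights are fixed. In the Friedkin-Johnsen (F-J) model, agents remain attached to their initial opinions (Friedkin & Johnsen, 1999). In the Hegselmann-Krause (H-K) model, they attend only to opinions within a confidence bound (Hegselmann & Krause, 2002). Tian and Wang (2018) alternate the last two mechanisms over a sequence of issues, and prove consensus under conditions which preserve all initial confidence links. A basic question remains: which initial opinions and bounds lead to consensus, and what happens for the others?

The available literature suggests a simple answer for typical data. The homogeneous H-K model converges even with stubborn agents (Chazelle & Wang, 2017). Issue sequences without a confidence step achieve consensus under broad conditions (Wang et al., 2023). Heterogeneous H-K models need not converge, but the examples of Etesami and Touri (2026) and Hegarty et al. (2026) are asymptotically periodic. So are almost all members of natural families of piecewise affine contractions (Nogueira et al., 2016; Gaivão & Pires, 2024).

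The closest work is Chazelle (2012), which treats systems $x\mapsto P(x)x$ where $P$ is stochastic and constant on the cells of a hyperplane arrangement. Finely tuned systems of this kind simulate Turing machines. By Theorem 1.1 of that paper, however, an arbitrarily small random shift of the hyperplanes makes any given orbit asymptotically periodic almost surely. The theorem assumes two rules. The *agreement rule* fixes the status of the edge between two very close agents. The *timeout mechanism* prevents edges from reappearing after absences of unbounded length. Chazelle shows that the first rule is needed, and describes the second as "probably unnecessary" (footnote 9).

In this paper we show that the Tian-Wang model can compute on a whole open set of initial opinions and confidence bounds. Firstly, we construct networks in which the bounds leading to consensus form, within a small interval, any prescribed effectively open set. No other trajectory in this open set of data is asymptotically periodic (Theorem 1). Secondly, we deduce that Chazelle's theorem is false without the timeout mechanism, even if the hyperplanes are shifted independently (Corollary 1). Finally, we exhibit a network with an uncomputable critical bound and an uncomputable probability of consensus (Corollary 2). Thus the sufficient conditions of Tian and Wang cannot be completed to an algorithmic criterion, even after discarding a null set. The networks are specially designed and very large, and their weights are not perturbed.

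There are two main difficulties. On one hand, averaging never magnifies a difference. Reading a long memory therefore requires knowing the threshold with ever greater precision, whereas the threshold is an arbitrary real number. Our agents measure the digits of their own confidence bounds, use the precision gained to enlarge their memory, and use that memory to store further digits. On the other hand, the model offers neither logic gates nor exact arithmetic, so both must be built from confidence links.

Several ingredients are classical. These are Cantor-set codes for stacks (Koiran et al., 1994; Siegelmann & Sontag, 1995), signed digits (Avizienis, 1961), and the representation of a signed quantity by two opinions (Chazelle, 2012). Feeding the digits of a system parameter to a Turing machine is an idea used for quantum phase diagrams by Bausch et al. (2021) and Purcell et al. (2024).

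Section 2 introduces the model. Section 3 develops a machine that calibrates itself, and Section 4 realizes it by a social network. Section 5 proves the main results, and Section 6 concludes.

**Notation.** $\mathbf 1$ is the all-ones vector. The spread of a vector is its largest entry minus its smallest. A form is an affine function with rational coefficients. For $k\in\{1,2\}$ we write $k'=3-k$. Congruences of issue numbers are modulo 8.

## 2 Preliminaries

### 2.1 Basic concepts on computability

A set of reals is *effectively open* if it is the union of a computably enumerable family of open intervals with rational endpoints. A real is *left-computable* if it is the limit of a computable nondecreasing rational sequence. It is computable if and only if both it and its negative are left-computable.

Let $\Omega\in(0,1)$ be the halting probability of a universal prefix-free machine. It is left-computable and Martin-Löf random, hence uncomputable (Chaitin, 1975). We use the following result of Solovay (see Calude et al., 2001). If computable increasing rational sequences $\Omega_s\to\Omega$ and $p_s\to p$ satisfy $p-p_s\ge c(\Omega-\Omega_s)$ for a constant $c>0$, then $p$ is Martin-Löf random.

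### 2.2 The F-J model over issue sequences with bounded confidence

A network of $n$ agents consists of a stochastic matrix $W=[w_{ij}]$ and $\Xi=\mathrm{diag}(\xi_1,\dots,\xi_n)$, with $\xi_i\in[0,1]$ and $I-\Xi W$ nonsingular. Agent $i$ is *stubborn* if $\xi_i<1$, *fully stubborn* if $\xi_i=0$, and *non-stubborn* if $\xi_i=1$. Let $x(s)$ be the initial opinions for issue $s$. The ultimate opinions of the F-J discussion are $y(s)=\Psi x(s)$, where $\Psi=[\psi_{ij}]=(I-\Xi W)^{-1}(I-\Xi)$ is stochastic. Equivalently,

$$y_i(s)=(1-\xi_i)x_i(s)+\xi_i\sum_j w_{ij}y_j(s).\tag{1}$$

Agent $i$ *hears* agent $j$ at issue $s$ if $|y_j(s)-y_i(s)|<d_{ij}$. Its next initial opinion is

$$x_i(s+1)=y_i(s)+h\sum_{j:\ i\text{ hears }j}\big(y_j(s)-y_i(s)\big).\tag{2}$$

The model of Tian and Wang has a common bound $d_{ij}=d$ and $0<h<1/(n-1)$. We always take $h=1/n$, and we allow unequal bounds.

**Definition 1.** A trajectory *achieves consensus* if $x(s)\to\chi\mathbf 1$ for some $\chi\in\mathbb R$. It is *asymptotically periodic* if $x(s)-\bar x(s)\to0$ for some periodic, possibly constant, sequence $\bar x(s)$.

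**Property 1.** (i) The intervals spanned by $x(0),y(0),x(1),y(1),\dots$ are nested.

(ii) The system is invariant under $x\mapsto a\mathbf 1+bx$, $d_{ij}\mapsto bd_{ij}$, for $b>0$.

(iii) With a common bound $d$, consensus is achieved if and only if some $y(s)$ has spread less than $d$.

**Proof.** Both steps take convex combinations, which gives (i), and (ii) is immediate. If $y(s)$ has spread less than $d$, every $x_i(s+1)$ equals the mean of $y(s)$. The converse in (iii) is clear. ∎

## 3 Computation with unknown thresholds

We first describe the computation abstractly. The machine below can only average its registers and make one-sided comparisons with two unknown numbers. Put $\eta=2^{-10}$.

**Definition 2.** A *threshold machine* has finitely many real registers $r_1,r_2,\dots$, hidden parameters $\theta_1,\theta_2\in(-1,1)$, and a finite control with three kinds of instruction.

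- *Write.* Set $r_\nu\leftarrow(r_\nu+\ell)/2$, where $\ell$ is a form in $r_1,\dots,r_{\nu-1}$.
- *Compare$(k,\ell,\ell')$*, where $\ell,\ell'$ are forms in the registers. This is legal only if $\ell'<\theta_{k'}$. The control branches on an answer about which only the following is known: "yes" implies $\ell<\theta_k$, and "no" implies $\theta_k-\ell\le\eta(\theta_{k'}-\ell')$.
- *Halt.*

**Lemma 1.** From an enumeration of an effectively open set $O\subset(-1,1)$ one can compute a threshold machine with the following properties, for all $\theta_1,\theta_2$, all initial register values in $[-1,1]$, and all admissible answers.

(i) Every comparison is legal, and the registers stay in $[-4,4]$.

(ii) The machine halts if and only if $\theta_1\in O$.

(iii) If it does not halt, a certain register $e$ exceeds $1/9$ infinitely often, and stays below $1/60$ during arbitrarily many consecutive instructions.

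**Proof.** Repeating a write $t$ times with the form $\ell/(1-2^{-t})$ gives $r\leftarrow2^{-t}r+\ell$, and $r$ moves monotonically meanwhile. All assignments below have this type. Only the scale registers defined next occur in assignments to other registers, so we number them first.

*Stacks.* We implement a stack which is first filled and then emptied. A cell is a fixed-length string of bits $\pm1$, one of which marks the bottom cell. The stack has a scale register $g$ and one track register $r$ for each bit position. It is opened by $g\leftarrow g/4+2$ and by $r\leftarrow r/4$ on each track. Then $1\le g\le3$ and $|r/g|\le1$.

A bit $b$ is pushed by $r\leftarrow(r+3bg)/4$. Afterwards $r/g$ has sign $b$ and modulus in $[1/2,1]$. Once the top bits are known, the cell is popped by $r\leftarrow r/2-3bg/8$ on each track, followed by $g\leftarrow g/8$. This replaces $r/g$ by $4r/g-3b$, its value before the push.

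Suppose that at most $L$ cells were pushed, and that two registers $c_1,c_2$ satisfy

$$0<\theta_k-c_k\le32\cdot8^{-L},\qquad k=1,2.\tag{3}$$

While the stack is nonempty we have $g\ge8^{1-L}$, so $8|r|\ge32\cdot8^{-L}$ on each track. Execute Compare$(1,c_1-8r,c_2)$. "Yes" gives $8r>c_1-\theta_1\ge-32\cdot8^{-L}$, hence $r>0$. "No" gives $8r\le c_1-\theta_1+\eta(\theta_2-c_2)<32\cdot8^{-L}$, hence $r<0$. Thus the top cell can be read.

*Calibration.* The machine uses two stacks and further registers $\tilde c_1,\tilde c_2,e$. It works in rounds $L=0,1,\dots$. At the start of round $L$, (3) holds and the first stack contains cells $1,\dots,L$, with cell $L$ on top. Cell $j$ stores digits $t_{1,j},t_{2,j}\in\{-8,\dots,8\}$ such that

$$|\theta_k-\theta_{k,L}|\le8^{-L},\qquad\theta_{k,L}=\sum_{j\le L}t_{k,j}8^{-j}.\tag{4}$$

For $L=0$ this is arranged by $c_k\leftarrow c_k/2-2$. Round $L$ has four steps.

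1. Set $\tilde c_k\leftarrow2^{-15}\tilde c_k-2$ for $k=1,2$, and $e\leftarrow2^{-15}e+1/8$.
2. Open the second stack and move cells $L,\dots,1$ to it. On reading cell $j$, set $\tilde c_k\leftarrow(\tilde c_k+t_{k,j})/8$ for $k=1,2$, and $e\leftarrow e/8$.
3. For each $k$, execute Compare$(k,\tilde c_k+(t+33/2)e,c_{k'})$ for $t=-8,\dots,7$. Let $t_{k,L+1}$ be the first $t$ answered "no", or $8$ if there is none.
4. Exchange the roles of $c_k$ and $\tilde c_k$. Open the first stack, move cells $1,\dots,L$ back to it, and push cell $L+1$.

After step 2,

$$\big|8^{L+1}(\tilde c_k-\theta_{k,L})+16\big|\le2^{-10},\qquad\big|8^{L+1}e-1\big|\le2^{-10}.$$

So the form $\ell$ tested in step 3 satisfies $|8^{L+1}(\ell-\theta_{k,L})-t-\tfrac12|<\tfrac14$. Put $\zeta=8^{L+1}(\theta_k-\theta_{k,L})\in[-8,8]$. "Yes" at $t$ gives $\zeta>t+\tfrac14$. By (3), "no" at $t$ gives $\zeta\le t+\tfrac34+256\eta=t+1$. Hence $|\zeta-t_{k,L+1}|\le1$, which is (4) for $L+1$. Also $0<\theta_k-\tilde c_k\le4\cdot8^{-L}$, so the exchange in step 4 gives (3) for $L+1$.

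This proves (i), since the assignments preserve the range $[-4,4]$. For (iii), note that $e>1/9$ after step 1. Once the first cell of step 2 has been processed, $e<1/60$ until the round ends.

*Halting.* Take a one-tape Turing machine with the digits $t_{1,1},t_{1,2},\dots$ on a read-only track. Let it search for an index $L$ and an enumerated interval of $O$ containing $[\theta_{1,L}-8^{-L},\theta_{1,L}+8^{-L}]$. By (4), it halts if and only if $\theta_1\in O$.

Let each cell also carry a work symbol and a head mark, and keep the Turing machine's state in the finite control. Simulate one of its moves in each round $L\ge1$, during step 2 for a left move and during step 4 for a right move. One cell is added per round, so the head never leaves the stored cells. Halting when the Turing machine halts gives (ii). ∎

## 4 Realization of the machine over issue sequences

Fix the machine of Lemma 1. We convert it into a finite automaton, the automaton into an integer circuit, and the circuit into a social network.

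### 4.1 The controller

Add two *probe* registers $\pi_1,\pi_2$, numbered last. Let $m$ be the total number of registers, and put $J=4m$. Since $\prod_{j=J+1}^{2J}(1-1/j)=1/2$, a write is a composition of the *elementary writes*

$$r_\nu\leftarrow(1-1/j)r_\nu+\ell/j,\qquad j=J+1,\dots,2J.\tag{5}$$

The *controller* is a finite automaton which executes the machine's instructions, with an absorbing halting state. It spends one *cycle* in each state. In a cycle it orders at most one elementary write and sets two bits $I_1,I_2$, which are on unless stated otherwise. Its next state depends on its present state and on two flags $S_1,S_2$.

Let $\Lambda\ge1$ bound the moduli of all forms used in comparisons when the registers lie in $[-4,4]$. Fix $t$ with $2^{-t}(\Lambda+2)\le\eta/8$. The controller executes Compare$(k,\ell,\ell')$ as follows.

- **(P1)** Set $\pi_k\leftarrow2^{-t}\pi_k+\ell+\eta/8$ and $\pi_{k'}\leftarrow2^{-t}\pi_{k'}+\ell'+1$.
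- **(P2)** Spend one cycle with $I_k$ off.
- **(P3)** With both bits off, set $\pi_k\leftarrow(\pi_k+\ell)/2$, then $\pi_{k'}\leftarrow(\pi_{k'}+\ell')/2$, and then inspect the flags. Answer "yes" if $S_k=1$. Answer "no" if $S_k=0$ and $S_{k'}=1$. Otherwise repeat (P3).

The probes have modulus at most $\Lambda+2$. After (P1) we have $\pi_{k'}-\ell'\ge1/2$. From then until the comparison ends,

$$0\le\pi_k-\ell\le\min\{\eta/4,\ \eta(\pi_{k'}-\ell')\}.\tag{6}$$

### 4.2 The circuit

Each node $i$ of the circuit has an integer *level* $z_i$ and a list of forms $a(z)=\beta+\sum_j\alpha_jz_j$, with $\alpha_j\ge0$ and $\sum_j\alpha_j\le3/4$. The levels evolve by

$$z_i(s+1)=\text{the number of forms }a\text{ of node }i\text{ with }a(z(s))<z_i(s).\tag{7}$$

A *tie* $a(z(s))=z_i(s)$ may be counted either way. In the table, a node's name also denotes its level, and $t\in\{1,2,3,4\}$ is taken modulo 4.

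| Node | Forms |
|---|---|
| Clock $C_t$ | 32 copies each of $\frac34C_{t+1}-8$ and $\frac34C_{t+1}+24$ |
| Reset $R_t$ | 8 copies of $\frac38(C_t+C_{t+1})-1$ |
| Sample $Q_t$ | 4 copies of $\frac34R_t-1$ |
| Latch in layer $t$, with input set $X$ | 2 copies of $\frac14(R_t+Q_t)+\big(\sum_{j\in X}z_j-\frac12\big)/(4\lvert X\rvert+4)$ |
| Sensor $S_k$, $k=1,2$ | 1 copy of $\frac34I_k$ |

A latch will compute the NOR of its inputs, with positive levels meaning true. The four layers are wired as follows.

- Layer 1 negates each sensor, and each layer-4 latch $E_{\{q\}}$ defined below.
- Layer 2 negates the two negated sensors.
- Layer 3 has one latch for each triple consisting of a controller state and two flag values. Its three inputs, taken from layers 1 and 2, are the negations of the three conditions defining the triple.
- Layer 4 has a latch $E_F$ for every set $F$ of controller states. Its inputs are the layer-3 latches whose triples lead to a state outside $F$. The latch $I_k$ is an extra copy of $E_F$, for the set $F$ of states in which bit $I_k$ is on.

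Initially $(C_1,\dots,C_4)=(32,0,32,64)$, $R_1=8$, and all $Q_t=4$. Each layer-4 latch has level 2 if its set contains the initial state. All other levels are zero. A cycle consists of the issues $8c,\dots,8c+7$. To drive the registers we also use the forms

$$a_F=\tfrac14(C_2+C_3+E_{F^c}-1),\qquad\bar a_F=\tfrac14(C_4+C_1+E_F-129).$$

Let $M$ be the largest number of inputs of a latch, and put $\delta=1/(32M+32)$.

**Lemma 2.** The following statements hold however ties are counted.

(i) A tie occurs only at a sensor with $S_k=I_k=0$. In every other comparison in (7), $|a(z)-z_i|\ge4\delta$.

(ii) In the first seven issues of a cycle, $E_F=2$ if the controller's state is in $F$. Otherwise, and in the last issue, $E_F=0$. The controller's flags are the sensor levels at the issue $s\equiv1$.

(iii) If $I_k(s)=2$, then $S_k(s+1)=0$. If $I_k(s)=0$ and $S_k(s)=1$, then $S_k(s+1)=1$.

(iv) If $s\equiv1$ and the state is in $F$, then $a_F=-1/4$ and $\bar a_F=1/4$. Otherwise $a_F\ge1/4$ and $\bar a_F\le-1/4$.

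**Proof.** For clock levels in $\{0,32,64\}$, the next level of $C_t$ is $0$, $32$ or $64$ according as $C_t$ is less than, equal to or greater than $C_{t+1}$. The clock therefore runs through

$$(32,0,32,64),\quad(64,0,0,64),\quad(64,32,0,32),\quad\dots,$$

shifting by one place every two issues. Hence $C_{t+2}=64-C_t$. Moreover, $C_t+C_{t+1}$ is zero when $s\equiv2t-3$ and is at least 32 otherwise. It follows that $R_t=8$ when $s\equiv2t-2$, and $R_t=0$ otherwise. Likewise $Q_t=0$ when $s\equiv2t-1$, and $Q_t=4$ otherwise. All these comparisons have margin at least 1.

The last term of a latch form lies in $[-1/8,1/2)$ and has modulus at least $4\delta$. It is negative exactly when all inputs vanish. A latch in layer $t$ thus meets three cases.

- At $s\equiv2t-2$ its form is at least $23/8$, so it is reset to 0.
- At $s\equiv2t-1$ its level is 0 and its form equals that last term. It moves to level 2 exactly when all inputs vanish.
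- At other issues its form lies in $[7/8,3/2)$, so it keeps its level.

Layers 1 to 4 therefore evaluate their NOR functions at $s\equiv1,3,5,7$, in this order, while the other layers hold their values. This proves (ii). A sensor has level 0 or 1 and its form has value 0 or $3/2$, which gives (iii) and completes (i). Statement (iv) follows from (ii) and the clock sequence. ∎

### 4.3 The social network

Put $\rho=10^{-5}\delta$. The network has the following agents.

(a) Two fully stubborn *anchors* $A$ and $B$.

(b) *Hubs*, numbered $1,\dots,N$. There is a circuit hub with $\xi=1-\rho$ for every node. There are two fully stubborn memory hubs $\nu^+,\nu^-$ for every register $r_\nu$.

(c) Non-stubborn *satellites*. A circuit hub has one satellite for each of its forms. The satellites of a memory hub come in pairs. A pair is assigned a set $F$ of states, and has a right member with form $a_F$ and a left member with form $\bar a_F$. Both $\nu^+$ and $\nu^-$ have the following pairs:

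- a *private* pair with $F=\{q\}$, for each state $q$ that orders a write (5) on $r_\nu$;
- a *pool* of $n/(2J)$ pairs, in which the set $F$ of the $i$-th pair consists of the states that order (5) on $r_\nu$ with $i<n/(2j)$.

(d) A non-stubborn *trigger*, and a non-stubborn *mediator* for every fully stubborn agent other than $B$.

(e) Non-stubborn *padding* agents, which bring the total to $n$.

The pools contain $n/2$ agents. The number $n_0$ of the other agents in (a)–(d) does not depend on $n$. We may therefore fix $n\ge2n_0$ divisible by $2\,(2J)!$. Set

$$\omega=64(N+1),\qquad T=2n(\omega+2),\qquad D=8(T+1)(\omega+2),$$

$$\varepsilon=\rho h,\qquad\gamma=\frac{h}{4D\omega},\qquad\kappa=\tau^{m+1},$$

where the rational $\tau\in(0,1)$ is chosen below. Hub $i$ has nominal position $P_i=60(N+1)+4i$ and *displacement* $u_i=y_i-P_i$. The registers are represented by

$$r_\nu=\tau^{-\nu}(u_{\nu^+}-u_{\nu^-}).$$

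Suppose that $Y\in[15\omega/16,\omega]$, $\alpha_j\ge0$ and $\sum_j\alpha_j\le7/8$. Consider the row of $W$ which puts weight $\alpha_j$ on hub $j$, weight $(Y-\sum_j\alpha_jP_j)/D\in(0,1/8]$ on $B$, and the rest on $A$. While $y_A=0$ and $y_B=D$, this row averages the opinions to $Y+\sum_j\alpha_ju_j$. We use such rows for satellites and circuit hubs.

A satellite of hub $i$ with form $\beta+\sum_j\alpha_jz_j$ is placed at

$$P_i+\sigma+v,\qquad v=\varepsilon\beta+\sum_j\alpha_ju_j+\varphi.\tag{8}$$

Here $\sigma=-1$ for left members of pairs, and $\sigma=1$ otherwise. The row of circuit hub $i$ averages the opinions to $P_i+\varphi_i$. The *memory terms* $\varphi$ and $\varphi_i$ vanish except in two cases.

Firstly, for a state ordering (5), the right members of the private pairs at $\nu^+$ and $\nu^-$ carry terms $\varphi^+$ and $\varphi^-$ with

$$\varphi^+-\varphi^-=\tau^\nu\ell/(jh).\tag{9}$$

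They are obtained by writing the right side as a form in the memory displacements and separating its positive and negative coefficients. Secondly, if $\pi_k=r_\nu$, we set

$$\varphi_{I_k}=\tfrac43\kappa\tau^{-\nu}u_{\nu^+},\qquad\varphi_{S_k}=\kappa\tau^{-\nu}u_{\nu^-}.\tag{10}$$

All coefficients of memory terms, constants included, are nonnegative. They are $O(\tau)$, because $\ell$ in (9) involves only $r_1,\dots,r_{\nu-1}$. Choose $\tau$ so small that:

- the linear coefficients of each memory term sum to at most $1/8$;
- each memory term has modulus at most $\varepsilon\delta/4$ whenever all memory displacements have modulus at most $\varepsilon\delta$;
- $\tau^m\le\varepsilon\delta$ and $\kappa\le\min\{\gamma\varepsilon/2,\ \varepsilon/(4\Lambda)\}$.

Let $E$ be the latch $E_F$ for which $F$ consists of the halting state, and define $f$ by $fD=1+\gamma(P_E+\varepsilon)$. The trigger puts weights $\gamma$, $f-\gamma$ and $1-f$ on $E$, $A$ and $B$, respectively. The mediator of $i$ puts weight $f_0=1/(D-\omega)$ on $B$ and the rest on $i$. Padding agents put weight 1 on $A$.

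The rows of fully stubborn agents do not affect the dynamics, and we take them uniform. Every other agent has $\xi>0$ and puts positive weight on a fully stubborn agent. Hence $I-\Xi W$ is nonsingular and the graph of $W$ is strongly connected.

**Assumption 1.** The bounds satisfy $|d_{ij}-1|<\kappa$. The initial opinions satisfy $x_A(0)=0$, $x_B(0)=D$, $|x_i(0)-P_i-hz_i(0)|<\tau^m/2$ for every hub, and $0<x_i(0)<D$ for all other agents.

Memory hubs have level 0 by convention. For a circuit hub, we now define $z_i(s+1)$ as the number of its satellites that it hears at issue $s$. Let $s_1\le\infty$ be the first issue at which $E$ has level 2.

**Lemma 3.** Under Assumption 1, the following statements hold up to and including issue $s_1$.

(i) $y_A=0$, $y_B=D$, and $|u_i-\varepsilon z_i|\le\varepsilon\delta$ for every hub.

(ii) The levels obey (7).

(iii) The registers start in $[-1,1]$ and undergo exactly the elementary writes ordered by the controller.

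Moreover, $B$ hears the trigger at $s_1$ and not before.

**Proof.** At the center of the box in Assumption 1, (1) gives $u_i(0)=\varepsilon z_i(0)$. Since $\Psi$ is stochastic, (i) holds at $s=0$ throughout the box, and $|r_\nu(0)|\le1$. We proceed by induction.

*Who is heard.* Suppose that (i) holds at issue $s$. A satellite of hub $i$ lies within $1.1$ of $P_i$. The mediator of an agent $i$ lies at distance $(D-y_i)/(D-\omega)\in(1+\kappa,8/7]$ from it. Nominal positions are 4 apart. Hence a hub hears no other agents than its own satellites, and $A$ hears only the padding agents, which exert no pull on it. Apart from $B$ and the trigger, all opinions lie in $[0,\omega]$.

The distance from $B$ to the trigger is $1+\gamma(\varepsilon-u_E)$. It exceeds $1+\kappa$ when $E=0$, and is less than $1-\kappa$ when $E=2$. Thus the anchors do not move before $s_1$, and the last assertion holds.

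By (8), $|v-\varepsilon a(z)|\le\varepsilon\delta$ for a satellite with form $a$. Its hub $i$ hears it exactly when $\sigma(v-u_i)<d-1$, where $d$ is the relevant bound and $|d-1|<\varepsilon\delta$. Whenever $|a(z)-z_i|\ge4\delta$, this is equivalent to $\sigma(a(z)-z_i)<0$. Lemma 2(i) now gives (ii). By Lemma 2(iv), a memory hub hears both members of a pair if $s\equiv1$ and the state belongs to the pair's set. Otherwise it hears neither.

*Memory hubs.* When (5) is ordered, $\nu^+$ and $\nu^-$ each hear $n/(2j)$ pairs at the issue $s\equiv1$. The offsets $\sigma$ cancel within each pair, so for either hub (2) gives

$$u(s+1)=(1-1/j)u(s)+h\sum_{\text{heard pairs}}(v_{\rm right}+v_{\rm left}).$$

Since $a_F+\bar a_F=0$ for a heard pair, each summand has modulus at most $2\varepsilon\delta$. Therefore $|u(s+1)|\le\varepsilon\delta$. The sums at $\nu^+$ and $\nu^-$ are identical except for $\varphi^+$ and $\varphi^-$. Subtracting and using (9) yields exactly (5). At all other times these hubs do not move. This proves (iii).

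*Circuit hubs.* Equations (1) and (2) give

$$u_i(s+1)=\rho\Big(u_i(s)+h\sum_{\text{heard}}\big(1+v(s)-u_i(s)\big)\Big)+(1-\rho)\varphi_i(s+1).\tag{11}$$

There are at most 64 summands, with $|u_i|\le65\varepsilon$ and $|v-u_i|\le140\varepsilon\le140\rho$. Consequently

$$|u_i(s+1)/\varepsilon-z_i(s+1)|\le65\rho+64\cdot140\rho+\delta/4<\delta.$$

This proves (i) at issue $s+1$. ∎

The exact values of the bounds have played no role so far. They enter through the ties at the two sensors. Define $\theta_k$ so that the bound with which $S_k$ hears its satellite is $1+\kappa\theta_k$.

**Lemma 4.** Under Assumption 1, suppose that the controller starts a legal comparison with the machine's registers in $[-4,4]$. Then (P1)–(P3) terminates with an answer admissible in Definition 2.

**Proof.** Put $G_k=(\frac34u_{I_k}-u_{S_k})/\kappa$. Sensor $S_k$ hears its satellite exactly when $G_k<\theta_k$. If neither $S_k$ nor $I_k$ hears a satellite at issue $s$, then (10) and (11) give

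$$G_k(s+1)=\rho G_k(s)+(1-\rho)\pi_k(s+1).\tag{12}$$

The same statements hold for $k'$.

Let $s_0\equiv6$ be the seventh issue of the last cycle of (P1). At $s_0$ the latch $I_k$ has level 2 and $S_k$ has level 0. From $s_0$ until the comparison ends, $I_k$ hears no satellite. The same holds for $k'$ with $s_0+8$ in place of $s_0$. Put $K=\varepsilon/\kappa\ge4\Lambda$. By Lemma 3(i), both $G_k(s_0)-\ell$ and $G_{k'}(s_0+8)-\ell'$ lie in $[K,2K]$.

Let $\hat G_k$ and $\hat G_{k'}$ solve (12) from these two starting values. Each agrees with the true quantity up to and including the first issue at which it falls below its threshold. At that issue the sensor *fires*, and by Lemma 2(iii) its level is 1 for the rest of the comparison. By (6), $\hat G_k>\ell$ throughout, and

$$\hat G_k(s_0+8)-\ell\le2K\rho^8+\eta/4\le\eta K\le\eta\big(\hat G_{k'}(s_0+8)-\ell'\big).$$

Using (6) and (12) inductively, we obtain

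$$0<\hat G_k(s)-\ell\le\eta\big(\hat G_{k'}(s)-\ell'\big),\qquad s\ge s_0+8.$$

If (P3) were repeated forever, $\hat G_{k'}$ would tend to $\ell'<\theta_{k'}$, so $S_{k'}$ would fire. Hence an answer is returned.

If the answer is "yes", then $S_k$ has fired, so $\ell<\hat G_k<\theta_k$ at some issue. If it is "no", then $S_{k'}$ fired at an issue $s$ by which $S_k$ had not fired, because the two flags are read simultaneously. Then

$$\theta_k-\ell\le\hat G_k(s)-\ell\le\eta\big(\hat G_{k'}(s)-\ell'\big)<\eta(\theta_{k'}-\ell').\qquad∎$$

It remains to turn halting into agreement of the whole group, including its fully stubborn members.

**Lemma 5.** Under Assumption 1, if $s_1<\infty$, then consensus is achieved.

**Proof.** Call every agent other than $B$ and the trigger *low*. All opinions stay in $[0,D]$. For a low agent, $\psi_{iB}D\le y_i(0)\le\omega$. The trigger's column of $\Psi$ is zero, and step (2) moves each agent by less than 2. Hence the largest low ultimate opinion grows by at most $\omega+2$ per issue.

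For $s_1\le s\le s_1+T$, low ultimate opinions are therefore at most $D/8$, while $y_B\ge D-2T\ge7D/8$. In this period $B$ hears no low agent. The trigger lies below $B$ at distance

$$\gamma(y_B-y_E)+(f-\gamma)(y_B-y_A)\in[3/4,\ fy_B].$$

Each time $B$ hears the trigger, it moves down by at least $h/2$. This happens at $s_1$. Afterwards

$$fy_B\le\Big(1+\frac h{4D}\Big)\Big(1-\frac h{2D}\Big)<1-\kappa,$$

so it happens at every issue of the period. Thus all entries of $y(s_1+T)$ lie in $[0,D-\omega-2]$, and by Property 1 this persists.

From then on, every fully stubborn agent $i\ne B$ is within $f_0(D-\omega-2)<1-\kappa$ of its mediator, and hears it. Therefore $x_i(s+1)$ is a convex combination of $y(s)$ with weight at least $hf_0$ on $y_B(s)$. This also holds for $i=B$, whose self-weight in (2) is at least $h$. Every row of $\Psi$ puts total weight at least some $c>0$ on the fully stubborn agents. So the spread of $y(s)$ shrinks by the factor $1-chf_0$ at each issue. The spanned intervals are nested, and consensus follows. ∎

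## 5 Opinion formation over issue sequences with bounded confidence

**Theorem 1.** Let $O\subset(-1,1)$ be effectively open. From an enumeration of $O$ one can compute

- a rational network $(W,\Xi)$ with a strongly connected graph;
- two agents $A,B$, and an ordered pair of agents $(i^*,j^*)$;
- rationals $D>1$ and $\kappa\in(0,1/2)$, and a nonempty open box $U\subset(0,D)^{n-2}$ with rational corners;

such that the following holds for system (1), (2) with $h=1/n$. Suppose that $x_A(0)=0$, $x_B(0)=D$, the other initial opinions lie in $U$, and $|d_{ij}-1|<\kappa$ for all $i\ne j$.

(i) If $(d_{i^*j^*}-1)/\kappa\in O$, the trajectory achieves consensus.

(ii) Otherwise, the trajectory is not asymptotically periodic.

**Proof.** Take the network of Section 4 and the box of Assumption 1. Let $i^*$ be $S_1$ and let $j^*$ be its satellite. Every choice in the construction is effective. By induction on the instructions, Lemmas 1(i), 3 and 4 show that the registers perform a run of the threshold machine with $\theta_1=(d_{i^*j^*}-1)/\kappa$.

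If $\theta_1\in O$, the machine halts and Lemma 5 gives (i). Otherwise the run is infinite. If $x(s)$ were asymptotically periodic, the register $e(s)$, an affine function of $x(s)$, would approach a periodic sequence. By Lemma 1(iii), the maximum of that sequence would be both at least $1/9$ and at most $1/60$. This contradiction proves (ii). ∎

**Remark 1.** By Property 1(ii), the normalization of $x_A(0)$ and $x_B(0)$ is harmless. Theorem 1 describes a nonempty open subset of the space of all initial opinions and all bounds. Taking $d_{ij}=d$ gives the original model of Tian and Wang.

**Remark 2.** The class of sets in Theorem 1 is essentially the largest possible. Fix any rational network and rational $x(0)$, with a common bound $d$. The values of $d$ for which $y(s)$ has spread less than $d$ form a computable finite union of intervals with rational or infinite endpoints. By Property 1(iii), the set of bounds giving consensus differs from an effectively open set only in rational points.

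**Corollary 1.** There is a system $y\mapsto P(y)y$ with the following properties.

(i) $P$ is a rational stochastic matrix with positive diagonal, is constant on the cells of a finite hyperplane arrangement, and satisfies the agreement rule.

(ii) On a nonempty open set of initial states, no orbit is asymptotically periodic, under any sufficiently small shifts of the hyperplanes.

Hence Theorem 1.1 of Chazelle (2012) fails if the timeout mechanism is removed.

**Proof.** Apply the construction with $O=\varnothing$ and $d_{ij}=1$, and retain the ultimate opinions of the stubborn agents. The ultimate opinions of the other agents are fixed convex combinations of these. The retained coordinates thus obey a system $y\mapsto P(y)y$ whose hyperplanes are $y_j-y_i=\pm1$, with $i$ stubborn. Its diagonal entries are at least $(1-\xi_i)h>0$.

The proof of Lemma 3 shows that each difference $y_j-y_i$ with $i$ stubborn comes near at most one of the values $\pm1$. Small shifts of the hyperplanes therefore act as small changes of the bounds $d_{ij}$. The convention on a hyperplane itself is immaterial, since the proof of Lemma 4 also works when equality counts as hearing.

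Distinct stubborn agents stay more than 3 apart. We can therefore impose the agreement rule on $P$ without affecting these orbits. Theorem 1(ii) and Remark 1 give (ii), because $e$ depends only on stubborn agents. ∎

In this example the links which reset $e$ return once per round, and the rounds grow without bound. These are the returns that a timeout forbids. We next consider whether consensus can be predicted.

**Corollary 2.** There is a rational network with $h=1/n$ and a common bound $d$ for which the following statements hold, with $D,\kappa,U$ as in Theorem 1.

(i) For the initial opinions of Theorem 1 and $|d-1|<\kappa$, consensus is achieved if and only if $d>1-\kappa\Omega$.

(ii) For $d=1/(4D)$ and $x(0)$ uniform on $[0,1]^n$, the probability $p$ of consensus is Martin-Löf random. In particular, it is uncomputable.

(iii) For this $d$, no algorithm reading the binary digits of $x(0)$ halts and decides consensus correctly for almost every $x(0)\in[0,1]^n$.

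**Proof.** Since $\Omega$ is left-computable, $O=(-\Omega,1)$ is effectively open. Theorem 1 gives (i).

For (ii), the initial opinions for which $y(s)$ has spread less than $d$ form a computable finite union of rational polyhedra. By Property 1(iii), the volume of the consensus set within any finite union of rational polyhedra in the cube is left-computable. Consider the rational polyhedron

$$\mathcal C=\Big\{a\mathbf 1+b\,(0,D,u):\ 0<a<\tfrac12,\ \ \tfrac d{1+\kappa}<b<\tfrac d{1-\kappa},\ \ u\in U\Big\}\subset[0,1]^n.$$

This parametrization has Jacobian $Db^{n-2}$. By (i) and Property 1(ii), a point of $\mathcal C$ gives consensus exactly when $b<d/(1-\kappa\Omega)$. Integrating, we obtain

$$p=c_1(1-\kappa\Omega)^{1-n}-c_2+\beta.$$

Here $c_1>0$ and $c_2$ are rational, and $\beta$ is the left-computable volume of the consensus set outside $\mathcal C$. Substituting increasing rational approximations of $\Omega$ and $\beta$ gives rationals $p_s$ increasing to $p$, with

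$$p-p_s\ge c_1(n-1)\kappa\,(\Omega-\Omega_s).$$

Solovay's result in Section 2.1 proves (ii).

For (iii), suppose that such an algorithm exists. The inputs which it rejects form a computably enumerable union of dyadic boxes, of total volume $1-p$. Then both $p$ and $1-p$ are left-computable, so $p$ is computable. This contradicts (ii). ∎

## 6 Conclusions

This paper has examined the F-J model over issue sequences with bounded confidence, without assuming that confidence links are preserved. Suitable networks measure their own confidence bounds and perform an unbounded computation, on an open set of initial opinions and bounds. Random thresholds therefore do not force limit cycles in averaging systems, and consensus admits no algorithmic criterion that is valid almost everywhere for all networks.

The construction is far too large to simulate. It also uses exact equalities among the weights, through the cancellation between $\nu^+$ and $\nu^-$. Whether asymptotic periodicity becomes typical when $W$ and $\Xi$ are perturbed as well remains open.

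## References

Avizienis, A. (1961). Signed-digit number representations for fast parallel arithmetic. *IRE Transactions on Electronic Computers*, EC-10, 389–400.

Bausch, J., Cubitt, T. S., & Watson, J. D. (2021). Uncomputability of phase diagrams. *Nature Communications*, 12, 452.

Calude, C. S., Hertling, P. H., Khoussainov, B., & Wang, Y. (2001). Recursively enumerable reals and Chaitin Ω numbers. *Theoretical Computer Science*, 255, 125–149.

Chaitin, G. J. (1975). A theory of program size formally identical to information theory. *Journal of the ACM*, 22, 329–340.

Chazelle, B. (2012). The dynamics of influence systems. arXiv:1204.3946 (theorem and footnote numbers refer to this text). Journal version: Diffusive influence systems, *SIAM Journal on Computing*, 44 (2015), 1403–1442.

Chazelle, B., & Wang, C. (2017). Inertial Hegselmann-Krause systems. *IEEE Transactions on Automatic Control*, 62, 3905–3913.

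DeGroot, M. H. (1974). Reaching a consensus. *Journal of the American Statistical Association*, 69, 118–121.

Etesami, S. R., & Touri, B. (2026). Heterogeneous Hegselmann-Krause dynamics need not converge. arXiv:2610.20783.

Friedkin, N. E., & Johnsen, E. C. (1999). Social influence networks and opinion change. *Advances in Group Processes*, 16, 1–29.

Gaivão, J. P., & Pires, B. (2024). Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444.

Hegarty, P., Ognissanti, D., & Wedin, E. (2026). Non-convergence in heterogeneous Hegselmann-Krause dynamics: The bounded influence model. arXiv:2610.37246.

Hegselmann, R., & Krause, U. (2002). Opinion dynamics and bounded confidence: Models, analysis, and simulation. *Journal of Artificial Societies and Social Simulation*, 5(3).

Koiran, P., Cosnard, M., & Garzon, M. (1994). Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132, 113–128.

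Nogueira, A., Pires, B., & Rosales, R. A. (2016). Topological dynamics of piecewise λ-affine maps. arXiv:1605.03470.

Purcell, J., Li, Z., & Cubitt, T. (2024). Chaitin phase transition. arXiv:2410.02600.

Siegelmann, H. T., & Sontag, E. D. (1995). On the computational power of neural nets. *Journal of Computer and System Sciences*, 50, 132–150.

Tian, Y., & Wang, L. (2018). Opinion dynamics in social networks with stubborn agents: An issue-based perspective. *Automatica*, 96, 213–223. arXiv:1609.03465.

Wang, L., Bernardo, C., Hong, Y., Vasca, F., Shi, G., & Altafini, C. (2023). Consensus in concatenated opinion dynamics with stubborn agents. *IEEE Transactions on Automatic Control*, 68, 4008–4023.
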